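# On the Growth Rate of Linear Regions for Randomly Initialized Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network with random weights can have exponentially many linear regions in the number of feedback iterations. Chatziafratis, Panageas, Sanford and Stavroulakis proved this for a scalar ReLU network of width $k$ and weight variance $\sigma^2/k$, with the golden ratio as a lower bound on the base. We ask what the base $\rho$ actually is.

For fixed $\sigma$, we show that $\rho$ has a limit law as $k\to\infty$. It is given by the topological entropy of a clipped integrated Brownian motion, even though entropy is discontinuous at this level of smoothness. When $k$ and $\sigma$ both diverge, at any relative speed, we find the exact asymptotics of $\rho$ and prove a central limit theorem. For $k\ge\sigma^2$ the answer is $\rho\approx0.282\log\sigma$, with a constant determined by the first zero of the deformed exponential function. Along $\sigma=k^\gamma$ there are infinitely many phase transitions. Finally, at fixed $\sigma$ and large width, the expected length of the output after $t$ iterations is $t^{t/4+o(t)}$. The main tool is a logarithmic bound on the crossings of an integrated random walk that holds at all levels simultaneously.

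## 1 Introduction

Counting linear regions is a standard way to measure the expressivity of a ReLU network. In a feedforward network (FNN) with scalar input and standard random weights, the expected count is roughly the number of neurons (Hanin and Rolnick, 2019). A recurrent network (RNN) applies the same random map repeatedly, and it behaves differently. Chatziafratis et al. (2022) showed that a simple random RNN has a point of period 3 with probability bounded away from zero. It then has at least $c\cdot1.618^t$ regions after $t$ iterations.

The number $1.618$ is the same for every map with period 3, so it says nothing about the roles of width and variance. The available upper bounds on the base are the Lipschitz constant, which has order $\sigma$, and a polynomial in the width (Bu et al., 2020). We ask:

> *What is the true base of the exponential growth in a randomly initialized RNN?*

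### 1.1 Two Motivating Features of Random RNNs

**Many Small Teeth.** The slope of a width-$k$ network is a random walk with $k$ steps, so before clipping its graph turns about $\sqrt k$ times. Most of these teeth are tiny, but that is no reason to ignore them. For every finite $r$, arbitrarily small $C^r$ perturbations can raise the entropy of an interval map by a fixed amount (see Burguet, 2015, Proposition 1.1).

> *Do the small teeth of a wide network add to its growth rate?*

**Large Weights Meet the Clip.** Larger weights stretch the teeth, but they also push most of the graph outside the state space. The pieces that survive lie near zeros of the network. They occur at very different distances from the origin and cover one another unevenly.

> *How much expressivity does a larger variance buy?*

## 2 Our Main Results

We use the model of Chatziafratis et al. (2022). Write $\operatorname{clip}(x)=\min(1,\max(0,x))$.

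**Definition 2.1 (RNN Model).** The network $f_k\in\mathcal{RNN}(k,\sigma^2)$ is the map $f_k=\operatorname{clip}\circ g_k$ of $[0,1]$, where
$$g_k(x)=\sum_{i=1}^ka_i\operatorname{ReLU}(x-b_i).$$
The weights $a_i\sim\mathcal N(0,\sigma^2/k)$ and biases $b_i\sim\mathrm{Unif}[0,1]$ are independent.

**Definition 2.2 (Growth Base and Length).** If the iterate $f^t$ has $N_t$ linear regions, the *growth base* is $\rho(f)=\lim_tN_t^{1/t}$. The *length* of $f^t$ is $\operatorname{Len}(f^t)=\int|(f^t)'|$.

Let $B$ be a standard Brownian motion, let $I(x)=\int_0^xB$, and let $h$ denote topological entropy.

**Theorem 2.3 (Infinite-Width Limit).** *Fix $\sigma>0$. Let $f_\infty=\operatorname{clip}(\sigma I)$ on $[0,1]$ and $R_\sigma=e^{h(f_\infty)}$. As $k\to\infty$, $\rho(f_k)$ converges to $R_\sigma$ in distribution, and all its moments converge.*

So the teeth that disappear in the limit contribute nothing. For the second question, set
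$$\kappa=\frac{\sqrt3}{2\pi},\qquad S=\log\min(k,\sigma^2),\qquad \beta=\operatorname{clip}\Big(\frac{\log\sigma}{\log k}-\frac12\Big).$$
Let $z_\beta$ be the smallest positive zero of
$$\Delta_\beta(z)=1+\sum_{n\ge1}\frac{(-z)^n}{n!}\Big(\frac23\Big)^{n(n-1)/2}\Big(1+2\beta-2\beta\big(\tfrac32\big)^{n-1}\Big)_+^n .$$
For $\beta=0$ this is the deformed exponential function, and for $\beta>0$ it is a polynomial. Let $\phi_\beta,\psi_\beta$ be the continuous solutions on $[0,1]$ of
$$\phi(p)=1-z_\beta\int_0^{\frac23(p-\beta)_+}\phi,\qquad \psi(p)=1-z_\beta\int_{\min(1,\frac32p+\beta)}^1\psi. \tag{1}$$

**Theorem 2.4 (Exact Growth at High Variance).** *Let $k,\sigma\to\infty$ in any way such that $\beta\to\beta_*$. Then, in distribution,*
$$\frac{z_\beta\,\rho(f_k)-\kappa S}{\sqrt{\kappa S}}\longrightarrow\mathcal N\left(0,\ \frac43\cdot\frac{\int_0^1(\phi_{\beta_*}\psi_{\beta_*})^2}{\big(\int_0^1\phi_{\beta_*}\psi_{\beta_*}\big)^2}\right).$$

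**Corollary 2.5 (Phase Transitions).** *As $k,\sigma\to\infty$, the following hold in probability.*

- *(Variance-limited) If $\sigma^2\le k$, then $\rho(f_k)/\log\sigma\to\sqrt3/(\pi z_0)\approx0.282$, where $z_0\approx1.952$. The same holds for $R_\sigma/\log\sigma$.*
- *(Intermediate) If $\sigma=k^\gamma$ with $\frac12<\gamma<\frac32$, then $\rho(f_k)/\log k\to\kappa/z_{\gamma-1/2}$.*
- *(Width-limited) If $\sigma\ge k^{3/2}$, then $\rho(f_k)/\log k\to\kappa\approx0.276$.*

*Along $\sigma=k^\gamma$, the limit of $\rho(f_k)/\log k$ fails to be analytic in $\gamma$ at each of the points*
$$\gamma_n=\frac1{2(1-(2/3)^n)}=\frac32,\ \frac9{10},\ \frac{27}{38},\ \dots$$

The claim about $R_\sigma$ follows from the two theorems by letting $k$ grow fast enough with $\sigma$. At each $\gamma_n$ the polynomial $\Delta_\beta$ gains a term. If $z_\beta$ were analytic there, it would solve both polynomial equations nearby, which is impossible.

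Our last result describes the rare networks that dominate averages. It applies in particular to He initialization, $\sigma^2=2$.

**Theorem 2.6 (Tails and Expected Length).** *Fix $\sigma>0$. There are $c,C>0$ such that, for all large $r$ and $t$ and all $k\ge t$,*
$$e^{-Cr^4}\le\Pr[R_\sigma\ge r]\le e^{-cr^4/\log^2r},\qquad (ct^{1/4})^t\le\mathbb E\operatorname{Len}(f_k^t)\le\big(Ct^{1/4}\sqrt{\log t}\big)^t .$$

If the layer is resampled at every iteration, the expected length is at most $\sigma^t$, since $\mathbb E|f_k'(x)|\le\sigma$ for each fixed $x$. The superexponential growth is therefore caused by weight sharing.

**Techniques.** We count preimages, weighting each by a small power of its slope. This works because the slopes at successive crossings of a level grow geometrically, which limits the crossings of all levels at once. At high variance, the network has about $\kappa S$ relevant zeros, spread evenly on a logarithmic scale. We show that $\rho$ is within $O(S^{1/3})$ of the spectral radius of a $0$–$1$ matrix indexed by these zeros.

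### 2.1 Further Related Works

The golden-ratio bound comes from Chatziafratis et al. (2020). Sanford and Chatziafratis (2022) obtain bases approaching 2 for unimodal maps with prescribed itineraries, and Bu et al. (2020) relate expressivity to entropy. These results concern deterministic maps. For networks without weight sharing, Hanin et al. (2021) compute expected lengths, and Özkan and Hirsch (2026) study large deviations of region counts in random compositions of tent maps.

Random shallow networks were identified with integrated random walks by Chen et al. (2018). The zeros of integrated Brownian motion, including the constant $\kappa$, were analyzed by McKean (1963).

Yomdin (1987) proved upper semicontinuity of entropy for $C^\infty$ maps. For $C^r$ interval maps, Burguet (2015) proved continuity where $h(f)>\frac1r\log^+\|f'\|_\infty$. Even apart from the corners created by clipping, neither result gives Theorem 2.3: here $r<3/2$, and $\rho$ is typically only logarithmic in the slope.

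The principle that orbits carrying entropy cannot see small slopes too often is classical, and it appears in Burguet's proof through Ruelle's inequality. The first step of Lemma 4.2 follows Khas'minskii (1959). The series $\Delta_\beta$ is a continuous form of the inversion between allowed and forbidden words of Carlitz et al. (1976).

## 3 Preliminaries

Constants $c,C>0$ may change from line to line, and "w.h.p." means with probability tending to one. Slopes are right derivatives. Sums over preimages omit points of zero slope.

**Entropy.** For a finite open cover $\mathcal U$, let $n_t(f,\mathcal U)$ be the least number of sets $\bigcap_{j<t}f^{-j}U_j$, with $U_j\in\mathcal U$, that cover the interval. This sequence is submultiplicative, and $e^{h(f)}=\sup_{\mathcal U}\inf_tn_t(f,\mathcal U)^{1/t}$.

**Fact 1** (Misiurewicz and Szlenk, 1980; Misiurewicz, 1979; see Alsedà et al., 2000, Chapter 4). *For continuous self-maps of a compact interval:*

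1. *If $f$ is piecewise monotone and $f^t$ has $\ell_t$ laps (intervals of weak monotonicity), then $e^{h(f)}=\lim\ell_t^{1/t}=\max(1,\limsup\operatorname{Len}(f^t)^{1/t})$.*
2. *Entropy is lower semicontinuous under uniform convergence.*
3. *If $J_1,\dots,J_r$ are closed intervals with disjoint interiors, then $e^{h(f)}$ is at least the spectral radius of the matrix $\mathbf 1\{f(J_i)\supset J_j\}$.*

For piecewise linear $f$ we have $\ell_t\le N_t$ and $N_{t+1}\le N_t+N_1\ell_t$. Hence $\rho(f)=e^{h(f)}$. For $s>0$, the inequality $a\le1+a^{1+s}$ and a change of variables give
$$\int_E|(f^t)'|\le|E|+\int\sum_{x\in E:\,f^t(x)=y}|(f^t)'(x)|^s\,dy. \tag{2}$$

**Two Couplings.** In the *Brownian coupling*, $B$ is independent of the biases and $g_k'(x)=\sigma B(\#\{i:b_i\le x\}/k)$. Almost surely, $g_k'\to\sigma B$ uniformly.

In the *Poisson coupling*, let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process independent of $B$, with counting function $\Pi$. Put
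$$V(x)=B(\Pi(x)),\qquad G(x)=\int_0^xV,\qquad\varepsilon=\sigma/\sqrt k,\qquad\Gamma=\Gamma_{k+1}.$$
The ratios $\Gamma_i/\Gamma$ are distributed as the ordered biases. After multiplying the coordinate by $\Gamma$, the network becomes
$$F(x)=\min\big(\Gamma,\max(0,\varepsilon G(x))\big),\qquad x\in[0,\Gamma].$$
Thus $\rho(f_k)=\rho(F)$. The pair $(G,V)$ is a strong Markov process.

**Fact 2** (McKean, 1963). *Let $\tau_1<\tau_2<\cdots$ be the zeros of $I$ after a fixed positive time. They are all finite, and the ratios $|B(\tau_{i+1})/B(\tau_i)|$ are i.i.d. with density $\frac3{2\pi}\frac{v^{3/2}}{1+v^3}$.*

Near $\theta=0$, the $\theta$-th moment of this law is $1/(2\cos(\pi(1+\theta)/3))$. So $2\log|B(\tau_i)|$ is a random walk whose steps have mean $1/\kappa$ and variance $4/(3\kappa^2)$.

## 4 Growth Rates and Phase Transitions

### 4.1 A Zigzag with Unequal Teeth

A zigzag with $r$ laps, each covering the whole interval, has base $r$. Now give the laps labels $p_i\in[0,1]$, and suppose lap $i$ covers lap $j$ when $p_j\le\frac32p_i+\beta$. For a finite measure $\mu$ on $[0,1]$, define
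$$\mathcal T_{\mu,\beta}\,\chi(p)=\int\mathbf 1\{p\le\tfrac32p'+\beta\}\,\chi(p')\,d\mu(p').$$
When $\mu$ has finitely many atoms, this acts on them as a nonnegative matrix. If its spectral radius $\lambda$ is positive, a Perron–Frobenius eigenvector extends to a nonincreasing eigenfunction $\chi\ge0$ with $\chi(0)=1$. We call $(\lambda,\chi)$ a *Perron pair*.

**Lemma 4.1.** *For $\beta\in[0,1]$, the zero $z_\beta$ exists and (1) has unique continuous solutions. The function $\phi_\beta$ is strictly positive. The function $\psi_\beta$ is nonnegative and nondecreasing, depends continuously on $\beta$ in the uniform norm, and satisfies*
$$\int_0^{\min(1,\frac32p+\beta)}\psi_\beta=\psi_\beta(p)/z_\beta. \tag{3}$$
*If finitely supported measures $\mu_n$ converge weakly to Lebesgue measure and $\beta_n\to\beta$, then the Perron pairs of $\mathcal T_{\mu_n,\beta_n}$ converge uniformly to $(1/z_\beta,\phi_\beta)$.* (Proof in Appendix A.1.)

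### 4.2 Crossings of All Levels

**Lemma 4.2.** *Start $(G,V)$ at $(y,v)$ with $v\ne0$, and let $V_1,V_2,\dots$ be the slopes at the later solutions of $G(x)=y$. There are absolute constants $C$ and $\theta<1$ such that*
$$\mathbb E\sum_{j>n}|V_j|^{-1}\le C\theta^n/|v|\qquad(n\ge0).$$

*Proof.* Call the left side $r_n$. Suppose that $r_0\le C_0/|v|$ for every $v$. The strong Markov property at the $n$-th solution gives $r_n\le C_0(r_{n-1}-r_n)$, so $\theta=C_0/(1+C_0)$ works.

It remains to bound $r_0$. Given the Poisson points, $G(x)-y$ is Gaussian with mean $vx$ and variance $\Sigma_x=\sum_i(x-\Gamma_i)_+^2$. There is no solution in $(0,\Gamma_1]$. Rice's formula on each linear piece gives
$$r_0=\int_0^\infty\mathbb E\Big[(2\pi\Sigma_x)^{-1/2}e^{-v^2x^2/(2\Sigma_x)};\ \Sigma_x>0\Big]dx.$$
We claim that
$$\mathbb E\,\Sigma_x^{1/2}\le x^{3/2},\qquad\mathbb E[\Sigma_x^{-1/4};\Sigma_x>0]\le Cx^{-3/4}.$$
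The first bound follows from $\mathbb E\Sigma_x=x^3/3$. For the second, $\Sigma_x\ge(x-\Gamma_1)_+^2$ gives $\mathbb E[\Sigma_x^{-3/8};\Sigma_x>0]\le C$ for all $x$. This settles $x\le1$. For $x>1$, outside an event of probability $Ce^{-cx}$ we have $\Pi(x/2)\ge x/4$, and hence $\Sigma_x\ge x^3/16$. Hölder's inequality handles the exceptional event.

Now use $e^{-a}\le a^{-1}$ for $x\le v^2$ and $e^{-a}\le a^{-1/4}$ for $x>v^2$:
$$r_0\le Cv^{-2}\int_0^{v^2}x^{-1/2}dx+C|v|^{-1/2}\int_{v^2}^\infty x^{-5/4}dx\le C_0/|v|.\qquad\square$$

Define
$$M_T(\eta)=\sup_{y\in\mathbb R}\#\{x\in[0,T]:G(x)=y,\ |V(x)|\ge\eta\sqrt T\}.$$

**Lemma 4.3.** *Let $T\ge1$ and $0<\delta\le\frac12$. With probability at least $1-C\delta$, we have $M_T(\eta)\le C\log\frac1{\delta\eta}$ for all $\eta\in(0,1]$.*

*Proof.* It suffices to show that $\Pr[M_T(\eta)>C\log(1/\eta)]\le C\eta$ for $\eta\le\frac12$. We can then sum over $\eta=2^{-j}\delta$ and use monotonicity.

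Outside an event of probability $C\eta$, we can cover $[0,T]$ by disjoint intervals, called cells, that have length at least $\eta^9T$ and on which $V$ oscillates by at most $\eta\sqrt T/2$.

- If $T\le\eta^{-4}$, use the gaps of the Poisson process. The expected number of those meeting $[0,T]$ that are shorter than $\eta^5$ is at most $(T+1)\eta^5$.
- If $T>\eta^{-4}$, use cells of length $\ell=\eta^4T$. Doob's inequality gives $\mathbb E\sup_{[0,\ell]}|V|^6\le C\ell^3$, so the total failure probability is at most $C\eta^2$.

By Doob's inequality we may also assume that $|V|\le\sqrt T/\eta$ on all cells.

Take a grid of levels with spacing $\eta^{10}T^{3/2}/4$. On a cell containing a solution counted by $M_T(\eta)$, the function $G$ is monotone and its image has length at least twice the spacing. It therefore hits one of the two grid levels adjacent to $y$. So one of $C\eta^{-11}$ fixed levels is hit at least $M_T(\eta)/2$ times with $\eta\sqrt T/2\le|V|\le\sqrt T/\eta$.

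For a fixed level, apply Lemma 4.2 at the first such hit. By Markov's inequality, more than $n$ further such hits occur with probability at most $C\theta^n\eta^{-2}$. Take $n$ to be a large multiple of $\log(1/\eta)$ and sum over the levels. $\square$

Integrating this bound against $s\eta^{s-1}d\eta$ shows that, on the same event,
$$\sup_y\sum_{x\le T:\,G(x)=y}\min\big(1,|V(x)|/\sqrt T\big)^s\le C\big(\log(1/\delta)+1/s\big)\quad\text{for all }s>0. \tag{4}$$

### 4.3 Fixed Variance

*Proof of Theorem 2.3.* Use the Brownian coupling. Fact 1 gives $\liminf\rho(f_k)\ge R_\sigma$ almost surely.

For the upper bound, fix $\delta>0$ and make three choices, each valid for all large $k$ with probability at least $1-\delta$.

1. Choose $L\ge2$ with $\sup|g_k'|\le L$, and then $s>0$ with $L^s\le1+\delta$.
2. Choose $K$ with $\sup_y\sum_{g_k(x)=y}|g_k'(x)|^{s/2}\le K$. This is possible by (4) with $T=2k$ and the tightness of $\sup|g_k'|$.
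3. Take $\eta>0$ with $\eta^{s/2}K\le1$. Choose a finite open cover $\mathcal U$ by intervals on which $g_k'$ oscillates by at most $\eta$. This is possible because $g_k'\to\sigma B$ uniformly.

On each $U\in\mathcal U$, either $g_k$ is strictly monotone or $|g_k'|\le\eta$. In both cases, for almost every $y$,
$$\sum_{x\in U:\,f_k(x)=y}|f_k'(x)|^s\le L^s .$$
Iterating this bound and applying (2) gives $\operatorname{Len}(f_k^t)\le1+n_t(f_k,\mathcal U)L^{st}$. Therefore
$$\rho(f_k)\le(1+\delta)\inf_tn_t(f_k,\mathcal U)^{1/t}.$$

For fixed $t$, compactness shows that sequences $(U_j)_{j<t}$ that give a cover for $f_\infty$ also give one for every uniformly close map. Hence $\limsup_k\inf_tn_t(f_k,\mathcal U)^{1/t}\le R_\sigma$ almost surely, and
$$\limsup_k\Pr[\rho(f_k)>(1+\delta)^2R_\sigma]\le3\delta.$$
This proves convergence in probability. Moments converge because, by (8) in Appendix A.3, all the $\rho(f_k)$ are dominated by one variable with finite moments. $\square$

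### 4.4 High Variance

*Proof Sketch of Theorem 2.4.* Near $x$, the function $\varepsilon G$ has size about $\varepsilon x^{3/2}$. This exceeds $x$ beyond $\varepsilon^{-2}$, and $G$ starts to oscillate beyond $1$. The relevant range therefore begins at
$$x_0=\max(1,\varepsilon^{-2})=ke^{-S}.$$
In the coordinate $p(x)=\operatorname{clip}(\log(x/x_0)/S)$, the laps through zeros of $G$ form the zigzag of Section 4.1. Two kinds of preimages could make $\rho$ larger.

1. (Other scales) A level can be crossed far from every zero. Lemma 4.3 allows only $O(\log S)$ such crossings of moderate slope.
2. (Small teeth) Near a turning point, one level can have as many preimages as there are zeros, or more. We show that such points are not mapped near a zero within two steps.

*Proof of Theorem 2.4.* Use the Poisson coupling. Put $m=S^{-50}$ and
$$X(x)=x^{-3/2}G(x),\quad Y(x)=x^{-1/2}V(x),\quad\tilde X(u)=e^{-3u/2}I(e^u),\quad\tilde Y(u)=e^{-u/2}B(e^u).$$
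The Gaussian process $(\tilde X,\tilde Y)$ is stationary with nondegenerate marginals, and $\tilde X'=\tilde Y-\frac32\tilde X$. Let $\mathcal W=[\log x_0-S,\log x_0+2S]$.

**Step 1: Regularity.** The following hold w.h.p.

- **(a)** $k/2\le\Gamma\le2k$. Also $\varepsilon|V|\le\sigma^2$ on $[0,2k]$, and $\varepsilon|V|\le1$ on $[0,x_0/S]$.
- **(b)** For $x\ge m^{-11}$, both $|X(x)-\tilde X(\log x)|$ and $|Y(x)-\tilde Y(\log x)|$ are at most $m^{2.2}$.
- **(c)** On $\mathcal W$, the functions $|\tilde X|,|\tilde X'|,|\tilde Y|$ and the $0.49$-Hölder constant of $\tilde Y$ are at most $\log S$.
- **(d)** On $\mathcal W$, $\max(|\tilde X|,|\tilde Y|)\ge S^{-3}$.
- **(e)** If $x\le m^{-12}$ and $V(x)\ne0$, then $|Y(x)|>m^{20}$.

Item (a) follows from the law of large numbers and Doob's inequality. When $x_0=1$, its last part holds because $\Gamma_1>1/S$ w.h.p. For (b), almost surely $|\Pi(x)-x|=O(x^{0.55})$, so $|V(x)-B(x)|=o(x^{0.3})$. Item (c) follows from Fernique's theorem and a union bound over $O(S)$ unit intervals.

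If (d) fails while (c) holds, then some point of $S^{-3}\mathbb Z\cap\mathcal W$ has $|\tilde X|\le2S^{-3}\log S$ and $|\tilde Y|\le2S^{-1.47}\log S$. This has probability $O(S^{-0.47}\log^2S)$. For (e), w.h.p. the first $2m^{-12}$ nonzero values of $V$ all exceed $m^{14}$ in absolute value.

Let $\mathcal A=[x_0/S,\Gamma]$. A point $x\in\mathcal A$ with $V(x)\ne0$ is

- *nodal* if $x\ge x_0m^{-12}$ and $|X(x)|\le m^2$;
- *critical* if $|Y(x)|\le m^{20}$;
- *ordinary* otherwise.

By (b) and (d), no point is both nodal and critical.

**Lemma 4.4.** *W.h.p., whenever $x$ is critical and $x'=\varepsilon G(x)\in\mathcal A$, the point $x'$ is neither critical nor nodal, and $x''=\varepsilon G(x')$ is not nodal.* (Proof in Appendix A.2.)

**Step 2: The zeros.** W.h.p. neither $x_0m^{-12}$ nor $\Gamma$ is nodal, because both are independent of $B$. On a component of the nodal set, (b) and (d) show that $Y$ and $\tilde Y$ keep a common sign and have size at least $S^{-3}/2$. So $G$ and $I$ are strictly monotone there. Since $dX/d\log x=Y-\frac32X$, the function $X$ runs between $-m^2$ and $m^2$ over a logarithmic length $o(1)$.

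By (b), the components $J_1,\dots,J_r$ thus correspond one-to-one to the zeros $\tau_1,\dots,\tau_r$ of $I$ in $[x_0m^{-12},\Gamma]$, and $\tau_i\in J_i\subset[\tau_i/2,2\tau_i]$. Put
$$p_i=p(\tau_i),\qquad\mu=\frac1{\kappa S}\sum_{i\le r}\delta_{p_i}.$$

By stationarity, $\log(\tau_1/(x_0m^{-12}))$ and $\log(\tau_{r+1}/\Gamma)$ are tight. By (c) and (d), $\log\tau_i=2\log|B(\tau_i)|+O(\log S)$ for $i\le r+1$. So $\log(\tau_i/x_0)$ is within $O(\log S)$ of the random walk of Fact 2, started at zero. Donsker's theorem and inversion give, in distribution and in the uniform topology,
$$D(p):=\sqrt{\kappa S}\,\big(\mu[0,p]-p\big)\longrightarrow\sqrt{4/3}\;W(p), \tag{5}$$
where $W$ is a Brownian motion.

Let $\delta=101(\log S)/S$. Let $(\lambda_+,\chi_+)$ and $(\lambda_-,\chi_-)$ be Perron pairs of $\mathcal T_{\mu,\beta}$ and $\mathcal T_{\mu,\beta-\delta}$. By Lemma 4.1, both converge in probability to $(1/z_{\beta_*},\phi_{\beta_*})$.

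**Step 3: Lower bound.** We have $\log(\varepsilon\sqrt{x_0})\ge\beta S$, with equality unless $\beta=1$. The image $F(J_i)$ contains every point of $[0,\Gamma]$ below $\varepsilon m^2(\tau_i/2)^{3/2}$. So it contains $J_j$ whenever $p_j\le\frac32p_i+\beta-\delta$. By Fact 1,
$$\rho(F)\ge\kappa S\lambda_-. \tag{6}$$

**Step 4: Upper bound.** Let $s=1/(S^{2/3}\log\sigma)$. On bounded functions on $(0,\Gamma]$, define
$$\mathsf L\omega(y)=\sum_{x\in\mathcal A:\,\varepsilon G(x)=y}\min(1,|Y(x)|)^s\,\omega(x).$$
Split $\mathsf L=\mathsf N+\mathsf O+\mathsf C$ according to whether $x$ is nodal, ordinary or critical. Use the norm $\sup_y|\omega(y)|/\chi_+(p(y))$, which w.h.p. is within a constant factor of the supremum norm.

Each $J_i$ contains at most one preimage of $y$. If it contains one, then $y\le\varepsilon m^2(2\tau_i)^{3/2}$, so $p(y)\le\frac32p_i+\beta$. Hence
$$\|\mathsf N\|\le\kappa S\lambda_+.$$

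A non-nodal preimage of $y$ either lies in $[x_0/S,x_0m^{-12}]$ or satisfies $m^2\le y/(\varepsilon x^{3/2})\le2\log S$. So these preimages lie in two intervals of the form $[TS^{-602},T]$, with $T=2^jx_0$ and $0\le j\le2S$. Apply Lemma 4.3 to each such $T$ with failure probability $O(S^{-2})$. W.h.p., for every $y$ and every $\eta\in(0,1]$, at most $C\log(S/\eta)$ non-nodal preimages have $|Y|\ge\eta$. Taking $\eta=m^{20}$, and separately integrating as in (4), we get
$$\|\mathsf O\|\le C\log S,\qquad\|\mathsf C\|\le C(\log S+1/s).$$
Also, w.h.p. all nonzero values of $|V|$ on $[0,2k]$ exceed $k^{-2}$, so Lemma 4.3 gives $\|\mathsf C\|\le C\log k$. Use the first bound on $\|\mathsf C\|$ if $S=2\log\sigma$ and the second if $S=\log k$. In both cases $\|\mathsf C\|\le CS^{5/3}$.

Lemma 4.4 says that $\mathsf{NC}=\mathsf{CC}=\mathsf{NOC}=0$. Every nonzero word in the expansion of $\mathsf L^t$ therefore consists of a prefix $(\mathsf{OC})^j$ or $\mathsf C(\mathsf{OC})^j$, followed by blocks of the forms $\mathsf N$ and $\mathsf O(\mathsf{OC})^j$, where $j\ge0$ may vary.

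Let $\Lambda=\kappa S\lambda_++2\|\mathsf O\|+1$. Since $\Lambda\ge cS$, we have $\|\mathsf{OC}\|\le\Lambda^2/2$. Thus
$$\sum_{\text{blocks}}\frac{\|\text{block}\|}{\Lambda^{\text{length}}}\le\frac{\|\mathsf N\|+2\|\mathsf O\|}\Lambda<1,$$
and so $\sum_t\Lambda^{-t}\|\mathsf L^t\|<\infty$.

By (a), the interval $[0,x_0/S)$ is invariant and $|F'|\le1$ on it. Let $E_j$ be the set of $x$ with $x,\dots,F^{j-1}(x)\in\mathcal A$. Splitting orbits at their first exit from $\mathcal A$ gives
$$\operatorname{Len}(F^t)\le\sum_{j\le t}\int_{E_j}|(F^j)'|.$$
Item (a) also gives $|F'|\le\sigma^2\min(1,|Y|)$. By (2), the $j$-th term is at most $\Gamma+\sigma^{2sj}\int\mathsf L^j1$. Therefore
$$\rho(F)\le\sigma^{2s}\Lambda=\kappa S\lambda_++O(S^{1/3}). \tag{7}$$

**Step 5: Fluctuations.** Multiply the eigenvalue equation for $\chi_\pm$ by $\psi_\beta$ and integrate over $[0,1]$. By (3),
$$z_\beta\lambda_\pm\int\chi_\pm\psi_\beta\,dp=\int\chi_\pm\psi_\beta\,d\mu+O(\delta).$$
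Equivalently,
$$\sqrt{\kappa S}\,(z_\beta\lambda_\pm-1)=\frac{\int\chi_\pm\psi_\beta\,dD}{\int\chi_\pm\psi_\beta\,dp}+o(1).$$
The functions $\chi_\pm\psi_\beta$ have total variation at most 2 and converge uniformly in probability to $\phi_{\beta_*}\psi_{\beta_*}$. By (5) and integration by parts, for either sign the right side converges in distribution to
$$\sqrt{\frac43}\cdot\frac{\int\phi_{\beta_*}\psi_{\beta_*}\,dW}{\int\phi_{\beta_*}\psi_{\beta_*}\,dp}.$$
This is the Gaussian law in the theorem, and (6) and (7) complete the proof. $\square$

## Conclusion

In this model, the growth base of the number of linear regions stabilizes as the width grows, and it increases only logarithmically with the variance. At high variance it is determined by the zeros of the network, down to its Gaussian fluctuations.

The results are asymptotic. The exponents in the proof are far too large to give useful error bounds at practical sizes, and we have run no simulations. We do not know whether the logarithmic factors in Theorem 2.6 can be removed.

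## A Omitted Proofs

### A.1 Proof of Lemma 4.1

For Lebesgue measure, $\mathcal T$ and its transpose are compact positive operators on $C[0,1]$. Their spectral radii are at least $1/3$, since the kernel equals 1 on $[\frac23,1]^2$. By the Krein–Rutman theorem, each has a nonnegative eigenfunction with positive eigenvalue.

Let $\phi\ge0$ be any nonzero eigenfunction of $\mathcal T$ with eigenvalue $1/z>0$. It is nonincreasing, so we normalize $\phi(0)=1$. If $\phi(p)=0$, then $\phi$ vanishes on $[\frac23p,1]$. Repeating this contradicts continuity at 0. So $\phi$ is strictly positive, and $1/z$ is the spectral radius.

Put $\mathcal V\phi(p)=\int_0^{\frac23(p-\beta)_+}\phi$. The normalized eigenvalue equation is equivalent to
$$\phi=1-z\mathcal V\phi,\qquad z\int_0^1\phi=1.$$
Since $\|\mathcal V^n\|\le1/n!$, the first equation has the unique solution $\sum_n(-z)^n\mathcal V^n1$. The second then reads $1+\sum_{n\ge1}(-z)^nv_n=0$, where
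$$v_n=\operatorname{vol}\{p_1\ge0,\quad p_{i+1}\ge\tfrac32p_i+\beta\ \ (i<n),\quad p_n\le1\}.$$
The substitution $r_i=(p_i+2\beta)(3/2)^{n-i}$ maps this set onto the simplex $2\beta(3/2)^{n-1}\le r_1\le\dots\le r_n\le1+2\beta$. Computing its volume shows that the condition is $\Delta_\beta(z)=0$. Conversely, every zero of $\Delta_\beta$ is the reciprocal of an eigenvalue. So $z=z_\beta$.

A nonnegative eigenfunction $\psi$ of the transpose has eigenvalue $1/z_\beta$, as we see by pairing it with $\phi$. This is (3). It follows that $\psi$ is nondecreasing, and with $\psi(1)=1$ it solves (1). That equation determines $\psi$ successively on the intervals $[(2/3)^j,1]$, so the solution is unique.

Finally, let $(\lambda_n,\chi_n)$ be the Perron pairs in the statement. For large $n$ we have $\mu_n[\frac34,1]\le\lambda_n\le\mu_n[0,1]$. By Helly's theorem, every subsequence has a further subsequence along which $\lambda_n\to\lambda>0$ and $\chi_n\to\chi$ pointwise. The distribution functions of $\mu_n$ converge uniformly, and the $\chi_n$ are monotone and bounded by 1. Hence $\mathcal T_{\mu_n,\beta_n}\chi_n\to\mathcal T\chi$ uniformly. So $\chi_n\to\chi$ uniformly and $\mathcal T\chi=\lambda\chi$, which identifies the limit. The same argument applied to (3) gives continuity of $\psi_\beta$ in $\beta$. $\square$

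### A.2 Proof of Lemma 4.4

**Reduction to a grid.** Assume (a)–(e), and let $x$ violate the lemma. By (e), $x>m^{-12}$. By (b) and (d), $X(x)\ge S^{-3}/2$. Since $\varepsilon\sqrt x\ge S^{-1/2}$, we get $x'\ge S^{-4}x\ge m^{-11}$, so (b) also applies at $x'$.

Let $u=\log x$ and $u'=\log x'$, and let $u''=\log x''$ if $x''$ is nodal. Define
$$\Phi(u)=\log\varepsilon+\tfrac32u+\log|\tilde X(u)|,\qquad\text{so that }\Phi'=\tilde Y/\tilde X.$$
Let $w$ be the point of $m\mathbb Z$ nearest to $u$, and put $w'=\Phi(w)$ and $w''=\Phi(w')$. Between $u$ and $w$ we have $|\tilde Y|\le m^{0.48}$ and $|\tilde X|\ge m^{0.06}$. Together with (b), this gives $|u'-w'|\le m^{1.41}$.

We claim that one of the following holds:

1. $|\tilde Y(w')|\le m^{0.68}$;
2. $|\tilde X(w')|\le m^{1.38}$;
3. $|\tilde X(w')|\le\log S$ and $|\tilde X(w')\tilde X(w'')|\le m^{1.4}$.

If $x'$ is critical, the Hölder bound in (c) gives case 1. If $|\tilde X(u')|\le m^{1.39}$, which includes the case of nodal $x'$, we get case 2. Otherwise $x''$ is nodal, and $\tilde X$ varies by a factor $1+o(1)$ between $u'$ and $w'$. Then
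$$|u''-w''|\le Cm^{1.41}(\log S)/|\tilde X(w')|=o(1).$$
Since $|\tilde X(u'')|\le2m^2$, item (c) gives case 3.

**Probability at a fixed grid point.** We now work under the unconditioned Gaussian law. Given $(\tilde X,\tilde Y)$ at finitely many points at distance at least $d\le1$ from $u$, the conditional variances of $\tilde X(u)$ and $\tilde Y(u)$ are at least $cd^3$ and $cd$. Indeed, a linear functional $\ell$ of $I$ has conditional variance at least $\ell(b)^2/\int(b'')^2$ for any smooth bump $b$ that vanishes near the observed points. Take an even or odd bump of width $cde^u$ centered at $e^u$. These bounds apply successively at $w'$ and $w''$, because each location is determined by the previous observations.

Put $d_1=\min(1,|w'-w|)$ and $d_2=\min(1,|w''-w|,|w''-w'|)$. Given the observation at $w$, case 1 has probability at most $Cm^{0.68}d_1^{-1/2}$. Case 2 has probability at most
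$$\min(1,Cm^{1.38}d_1^{-3/2})\le Cm^{0.69}d_1^{-3/4}.$$

For case 3, write $\xi=|\tilde X(w')|$. Given the observations at $w$ and $w'$, the inequality $\min(1,a)\le a^{2/5}$ bounds its probability by
$$Cm^{0.56}\,\xi^{-2/5}d_2^{-3/5}\,\mathbf 1\{\xi\le\log S\}.$$
We have $w''-w=\log(\xi/\xi_1)$ and $w''-w'=\log(\xi/\xi_2)$, where $\xi_1,\xi_2>0$ depend only on the observation at $w$. Hence
$$\xi^{-2/5}d_2^{-3/5}\le\xi^{-2/5}+C\xi^{1/5}\sum_{i=1,2}|\xi-\xi_i|^{-3/5}.$$
A Gaussian $Z$ with standard deviation $\varsigma$ satisfies $\mathbb E\big||Z|-a\big|^{-\theta}\le C_\theta\varsigma^{-\theta}$ for $a\ge0$ and $0<\theta<1$. So, given the observation at $w$, case 3 has probability at most $Cm^{0.56}d_1^{-9/10}\log S$.

The three cases together have conditional probability at most $m^{0.55}d_1^{-9/10}$. Given $\tilde Y(w)\in[-1,1]$, the variable $\tilde X(w)$ is Gaussian with bounded mean and variance $1/12$. So $\log|\tilde X(w)|$ has bounded density, and $d_1^{-9/10}$ has bounded conditional expectation.

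The event $|\tilde Y(w)|\le m^{0.48}$ has probability at most $m^{0.48}$, and $\mathcal W$ contains $O(S/m)$ grid points. The total probability is $O(Sm^{0.03})=O(S^{-1/2})$. $\square$

### A.3 Proof of Theorem 2.6

Constants in this subsection may depend on $\sigma$. We start with an elementary bound in the spirit of Yomdin's.

**Lemma A.1.** *Let $f:[0,1]\to[0,1]$ be continuous, and monotone and $L_i$-Lipschitz on each interval $A_i$ of a finite partition. For $q>0$,*
$$\operatorname{Len}(f^t)\le\Big(\sum_iL_i^q\Big)^{t/(q+1)}.$$

*Proof.* Put $\alpha=q/(q+1)$. For any interval $J$, Hölder's inequality gives
$$\sum_i|f(J\cap A_i)|^\alpha\le\Big(\sum_iL_i^q\Big)^{1/(q+1)}|J|^\alpha.$$
Iterate over the intervals $Z=\bigcap_{j<t}f^{-j}A_{i_j}$. On each of them $f^t$ is monotone, and $|f^t(Z)|\le|f^t(Z)|^\alpha$. $\square$

**Upper bounds.** In the Brownian coupling, the slopes of $g_k$ are the numbers $\sigma B(i/k)$. Distinct runs of equal sign take their largest absolute values in distinct excursions of $B$. Let $H_q$ be the sum of the $q$-th powers of the excursion heights of $|B|$ on $[0,1]$. For $q\ge1$ and all $k,t$, Lemma A.1 gives
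$$\operatorname{Len}(f_k^t)\le Z_q^t,\qquad\rho(f_k)\le Z_q,\qquad Z_q=\max(1,\sigma^qH_q)^{1/2}. \tag{8}$$

Let $B^*=\max_{[0,1]}|B|$, and let $Q(a)$ count the excursions of height at least $a$. If $Q(a)\ge n+1$, then $|B|$ descends from $a$ to $0$ at least $n$ times by time 1. The total duration of $n$ descents is distributed as the Brownian hitting time of $na$. So $\Pr[Q(a)\ge n+1]\le2e^{-n^2a^2/2}$. Since $aQ(a)\le B^*+a(Q(a)-1)_+$, we get $\|aQ(a)\|_{L^{2t}}\le C\sqrt t$.

For $1<q\le2$, write $H_q=\int_0^{B^*}qa^{q-1}Q(a)\,da$. The Minkowski and Cauchy–Schwarz inequalities give
$$\|H_q\|_{L^t}\le C\sqrt t\int_0^\infty a^{q-2}e^{-a^2/(4t)}da\le\frac{Ct^{q/2}}{q-1}.$$
In particular $Z_2$ has all moments, as needed in Theorem 2.3. Taking $q=1+1/\log t$ gives $\|Z_q\|_{L^t}\le Ct^{1/4}\sqrt{\log t}$, which proves the upper bound on the length. Since $R_\sigma\le Z_q$, Markov's inequality with $t=cr^4/\log^2r$ proves the upper bound on the tail.

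**Lower bounds.** Let $r$ be a large integer and $k\ge r^4$. Divide $[0,1]$ into $r+1$ equal blocks and each block into five equal parts. With probability at least $1/2$, every part contains at least $k/(10(r+1))$ biases. Fix such biases.

In a block, for $i=1,3,5$, let $\varphi_i$ be the average of the ReLU units with biases in part $i$, and let $c_i$ be the average of those biases. The function
$$\frac{\varphi_1-\varphi_3}{c_3-c_1}-\frac{\varphi_3-\varphi_5}{c_5-c_3}$$
vanishes outside the block and is at least $1/3$ at the end of the second part. Its weights are $O(r^2/k)$. Add these functions over the blocks, with alternating signs and the factor $3(2\sigma+1)$. The resulting weight vector $a^*$ satisfies $k\|a^*\|_2^2\le Cr^4$.

The set $\mathcal D$ of weight vectors with $\sup|g_k|\le2\sigma$ is symmetric, and it has probability at least $3/4$ by Kolmogorov's inequality. Shifting the Gaussian density and using symmetry gives
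$$\Pr[a\in a^*+\mathcal D]\ge e^{-k\|a^*\|_2^2/(2\sigma^2)}\Pr[a\in\mathcal D]\ge e^{-Cr^4}.$$
On this event, $g_k$ is alternately at least $1$ and at most $-1$ at $r+1$ points. So $f_k$ maps $r$ intervals with disjoint interiors onto $[0,1]$, and therefore $\rho(f_k)\ge r$ and $\operatorname{Len}(f_k^t)\ge r^t$.

Theorem 2.3 now gives the lower bound on the tail, and $r=\lfloor t^{1/4}\rfloor$ gives the lower bound on the expected length. $\square$
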